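\documentclass[11pt]{article}
\usepackage{amsmath, amsthm, amsfonts, amssymb, fullpage, indentfirst, cite}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}

\begin{document}

\title{\LARGE\bf Nearly Tight Bounds on Distributed Estimation\\ of the Spectrum of a Nonsymmetric Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine, up to logarithmic factors, how long the $N$ nodes of a network need in the worst case to learn all eigenvalues of a possibly nonsymmetric matrix $W$ on the network, with multiplicities, to within $\eps$. Each node knows its row of $W$, each link carries $O(\log N)$ bits per round, randomization is allowed, and local computation is free. For matrices with absolute row sums at most $1$ and $O(\log N)$-bit fixed-point entries, and for $\eps$ below an absolute constant, the answer is $\min\{N/\eps^2,N^2\}$ rounds. Thus, from about $\eps=N^{-1/2}$ downward, no algorithm is much faster than sending the whole matrix to every node. The lower bound holds for row-stochastic matrices, and also for adjacency matrices of unweighted digraphs, on a known network of diameter at most $3$. It is proved by hiding about $1/\eps^2$ cancellations, each $\Omega(N)$ bits deep, in one spectrum. The upper bound recovers the spectrum from about $1/\eps^2$ determinants, each computed exactly in $O(N\log N)$ rounds after a preprocessing step, and it needs no assumption on multiplicities or conditioning.
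\end{abstract}

\section{Introduction}\label{sec:intr}

The eigenvalues of the matrix that couples the nodes of a network govern the stability of its linear dynamics, its modes of oscillation, and its rate of convergence to consensus. When the influence of one node on another is not reciprocated, this matrix is nonsymmetric, and its eigenvalues can be extremely sensitive to its entries. It is therefore not clear that nodes exchanging short messages can learn them in any economical way.

Early distributed algorithms, such as \cite{Kempe08, Sahai12, Franceschelli13}, dealt with matrices of undirected graphs. Yang and Tang \cite{Yang15} asked for the entire spectrum of an arbitrary matrix $W$ on the graph, with guaranteed accuracy. They reduced the problem to a linear system for the characteristic polynomial, perturbed $W$ at random when it might fail to be cyclic, and left open how to cope with poor conditioning. Later algorithms for nonsymmetric matrices \cite{Charalambous16, Gusrialdi17} likewise exchange real numbers. With messages of bounded size, Maus and de Vos \cite{Maus25} approximate eigenvalues of the normalized Laplacian of an undirected graph, and note that collecting a spectral sparsifier \cite{Koutis16} gives its full spectrum in about $N/\eps^2$ rounds. These methods rely on symmetry. The algebraic algorithms of Le Gall \cite{LeGall16} do not, but they require all-to-all communication. For the problem of \cite{Yang15} with bounded messages, we know of no published upper bound below the $O(N^2)$ rounds needed to broadcast $W$, and of no published superlinear lower bound.

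In this paper, we close this gap up to logarithmic factors. Let $T(N,\eps)$ be the number of rounds of $O(\log N)$-bit messages that a randomized algorithm needs to find all eigenvalues to within $\eps$. Here $W$ has absolute row sums at most $1$ and $O(\log N)$-bit fixed-point entries, and local computation is free (Section~\ref{sec:prob}). We prove that, for all large $N$ and all $\eps$ below an absolute constant,
\begin{align}
\Omega\Bigl(\frac{N}{\log N}\min\Bigl\{\frac{1}{\eps^2\log^6(1/\eps)},\,N\Bigr\}\Bigr)\;\le\;T(N,\eps)\;\le\;O\Bigl(N\min\Bigl\{\frac{\log^6N}{\eps^2},\,N\Bigr\}\Bigr).\label{eq:main}
\end{align}
The lower bound shows that the conditioning difficulty met in \cite{Yang15} belongs to the problem itself: for $\eps\le N^{-1/2}/\log^3N$, every algorithm needs $\Omega(N^2/\log N)$ rounds, even if $W$ is row-stochastic. The upper bound shows that coarser accuracy is cheaper for every such $W$, however poorly conditioned. To prove the lower bound, we first form a two-party problem about products of rational functions and analyze it by Fourier methods (Section~\ref{sec:hard}). We then embed this problem in a spectrum (Section~\ref{sec:embed}). To prove the upper bound, we show how any network can compute determinants exactly in nearly linear time (Section~\ref{sec:det}), and how few determinants suffice to recover the spectrum (Section~\ref{sec:rec}). We end with some open questions (Section~\ref{sec:conc}).

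\section{Problem Formulation}\label{sec:prob}

Let $\G=(\V,\mathcal{E})$ be a simple, undirected, connected graph with $\V=\{1,\ldots,N\}$. We use the CONGEST model \cite{Peleg00}. Time proceeds in synchronous rounds, and in each round a node may send one {\em word} of $O(\log N)$ bits to each neighbor. Nodes may use random bits, and only rounds are counted.

The input is a matrix $W=[w_{ij}]\in\R^{N\times N}$ subject to two assumptions. The first is that of \cite{Yang15}, and the second fixes the scale and the length of the input.

\begin{assumption}\label{asm:supp}
If $i\ne j$ and $\{i,j\}\notin\mathcal{E}$, then $w_{ij}=0$.
\end{assumption}

\begin{assumption}\label{asm:size}
Every row satisfies $\sum_j|w_{ij}|\le1$, and every entry is an integer multiple of $1/M$, where $M$ is a known positive integer bounded by a fixed power of $N$ with exponent at least $1$.
\end{assumption}

Initially, node $i$ knows its label, its neighbors, row $i$ of $W$, and the numbers $N$, $M$, and $\eps$. Let $\lambda^{(1)},\ldots,\lambda^{(N)}$ be the eigenvalues of $W$, listed with algebraic multiplicity. Under Assumption~\ref{asm:size} they lie in the closed unit disc.

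\begin{definition}\label{def:est}
An {\em $\eps$-estimate} of the spectrum is a list of $N$ complex numbers that can be ordered as $\hat\lambda^{(1)},\ldots,\hat\lambda^{(N)}$ so that $|\hat\lambda^{(l)}-\lambda^{(l)}|\le\eps$ for all $l$.
\end{definition}

The quantity $T(N,\eps)$ is the least number of rounds in which an algorithm can make all nodes output $\eps$-estimates with probability at least $2/3$, for every $\G$ and every $W$ satisfying Assumptions~\ref{asm:supp} and~\ref{asm:size}. Our goal is to prove \eqref{eq:main}. Implied constants are absolute, except that those in the upper bound depend on the exponent in Assumption~\ref{asm:size}.

\section{Forming a Hard Two-Party Problem}\label{sec:hard}

In this section, we construct a problem for two parties, Alice and Bob, whose answer consists of $m$ numbers of constant accuracy, but whose solution takes about $mL$ bits of communication. Each number is what remains after $L$ leading bits have cancelled.

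Let $m=\ell^2$ be a sufficiently large perfect square, and put $p=\lceil\log_2m\rceil$ and $\Lambda=4p$. Let $\zeta_1,\ldots,\zeta_m$ be the points $a+b\ii$ with $a,b\in\{1,\ldots,\ell\}$. We call these points and their conjugates the {\em poles}. We regard a vector $\rho\in\R^{7m}$ as consisting of $m$ {\em leading} coordinates $\rho_1,\ldots,\rho_m$, together with the real and imaginary parts of complex numbers $\rho_{j,l}$ for $1\le j\le m$ and $1\le l\le3$. For such $\rho$ and for $x\in\R^m$, define
\begin{align*}
R_\rho(\zeta)&=\sum_{j=1}^m\Bigl[\frac{\rho_j}{(\zeta-\zeta_j)^6}+\frac{\rho_j}{(\zeta-\bar\zeta_j)^6}+\sum_{l=1}^3\Bigl(\frac{\rho_{j,l}}{(\zeta-\zeta_j)^l}+\frac{\bar\rho_{j,l}}{(\zeta-\bar\zeta_j)^l}\Bigr)\Bigr],\\
F_x(\zeta)&=\sum_{j=1}^m\Bigl[\frac{x_j}{(\zeta-\zeta_j)^3}+\frac{x_j}{(\zeta-\bar\zeta_j)^3}\Bigr].
\end{align*}
The following lemma says that multiplying two functions $F_x$ and $F_y$ amounts to multiplying $x$ and $y$ coordinatewise, up to a bounded interaction between the poles:

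\begin{lemma}\label{lem:bil}
There is a bilinear map $(x,y)\mapsto x\circ y\in\R^{7m}$ with $F_xF_y=R_{x\circ y}$. Moreover, for an absolute constant $C_0$:

(i) $\|x\circ y\|_\infty\le C_0$ for all $x,y\in[0,1]^m$.

(ii) If $H(\theta)$ is the matrix defined by $\langle\theta,x\circ y\rangle=x^TH(\theta)y$, and the non-leading coordinates of $\theta\in\R^{7m}$ lie in $[-1,1]$, then $\|H(\theta)-\operatorname{diag}(\theta_1,\ldots,\theta_m)\|_2\le C_0$.
\end{lemma}

\begin{proof}
Near $\zeta_j$, write $F_x=x_j(\zeta-\zeta_j)^{-3}+f_x$ with $f_x$ holomorphic. The principal part of $F_xF_y$ at $\zeta_j$ is that of
\begin{align*}
x_jy_j(\zeta-\zeta_j)^{-6}+(x_jf_y+y_jf_x)(\zeta-\zeta_j)^{-3}.
\end{align*}
Since $F_xF_y$ is a real rational function that vanishes at infinity, it has the form $R_{x\circ y}$, with leading coordinates $x_jy_j$. Expanding $f_x$ and $f_y$ to second order shows that each of the six other coordinates attached to $j$ equals $\sum_ke_{jk}(x_jy_k+y_jx_k)$, with $|e_{jk}|=O((1+|\zeta_j-\zeta_k|)^{-3})$. This bound is summable over the planar lattice, which gives (i). It also shows that $H(\theta)-\operatorname{diag}(\theta_1,\ldots,\theta_m)$ has bounded absolute row and column sums, which gives (ii).
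\end{proof}

Next, let $g$ be the probability density on $\R$ proportional to $\bigl(\frac{\sin(u/2p)}{u/2p}\bigr)^{2p}$. It is even, and its Fourier transform $\hat g(\theta)=\int g(u)e^{-\ii\theta u}du$ vanishes outside $[-1,1]$. The unnormalized function is at least $1/2$ on $[-1,1]$, so
\begin{align}
g(u)\le\min\{1,(2p/|u|)^{2p}\}.\label{eq:g}
\end{align}
From now on, the $7m$ coordinates of $\rho$ are independent with density $g$.

\begin{lemma}\label{lem:typ}
For an absolute constant $C_1$, with probability $1-O(1/m)$ we have $\|\rho\|_\infty\le\Lambda$ and
\begin{align}
|R_\rho(\zeta_j+t)-\rho_jt^{-6}|\le C_1p^2|t|^{-3}\quad\text{for all $j$ and all $0<|t|\le1/2$}.\label{eq:typ}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{eq:g}, each coordinate exceeds $\Lambda$ in modulus with probability at most $8/m^2$. Condition on the moduli of the coordinates, all at most $\Lambda$. Their signs remain independent and uniform.

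Fix $j$, and consider the sum of the simple-pole terms of $R_\rho$ at the poles other than $\zeta_j$. Its value at $\zeta_j$ is a linear form in $\rho$ whose coefficients have squared moduli summing to $O(p)$. By Hoeffding's inequality, this value is $O(p^2)$ except with probability $m^{-2}$. The inverse squared distances from $\zeta_j$ to the other poles also sum to $O(p)$. Hence, moving to $\zeta_j+t$ changes this sum by $O(\Lambda p)$, and the higher-order terms at the other poles contribute $O(\Lambda p)$. The terms of order at most $3$ at $\zeta_j$ contribute $O(\Lambda|t|^{-3})$. A union bound over $j$ completes the proof.
\end{proof}

We call $\rho$ {\em typical} if it has the two properties in Lemma~\ref{lem:typ}.

We can now state the two-party problem. Let $L\ge m$ and $\delta=2^{-L}$. Let $x=(x^1,\ldots,x^{36})$ and $y=(y^1,\ldots,y^{36})$ be uniform on $([0,1]^m)^{36}$, with $x$, $y$, and $\rho$ independent, and put
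\begin{align}
v=\sum_{k=1}^{36}x^k\circ y^k-\delta\rho.\label{eq:v}
\end{align}
Alice receives $(x,v)$. Bob receives $y$ and must estimate $\rho_1,\ldots,\rho_m$. Set $K=C_0+8$ and $C_2=36C_0+1$, and note that $\|v\|_\infty\le C_2$ whenever $\rho$ is typical.

The key fact is that a product of a function of Alice's input and a function of Bob's input is almost uncorrelated with a character involving many of the $\rho_j$:

\begin{lemma}\label{lem:four}
Let $t\in\{-1,0,1\}^m$ have at least $m/4$ nonzero entries. Let $\alpha(x,v)$ and $\beta(y)$ be measurable functions of modulus at most $1$, with $\alpha=0$ when $\|v\|_\infty>C_2$. Then
\begin{align*}
\Bigl|\E\Bigl[\alpha(x,v)\beta(y)e^{\ii K\sum_jt_j\rho_j}\Bigr]\Bigr|\le(2C_2)^{7m/2}\delta^m.
\end{align*}
\end{lemma}

\begin{proof}
Extend $t$ by zeros to $\R^{7m}$. The expectation equals $\iint\alpha(x,v)\Psi(x,v)\,dx\,dv$, where
\begin{align*}
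\Psi(x,v)=\int\beta(y)\,\Gamma\Bigl(v-\sum_kx^k\circ y^k\Bigr)dy,\qquad\Gamma(u)=\delta^{-7m}g^{\otimes7m}(u/\delta)\,e^{-\ii K\langle t,u\rangle/\delta}.
\end{align*}
By \eqref{eq:g}, $\|\Gamma\|_2^2\le\delta^{-7m}$. The Fourier transform of $\Psi$ in $v$ is
\begin{align*}
\hat\Psi(x,\theta)=\hat\Gamma(\theta)\,(\mathcal{T}_\theta\beta)(x),\qquad(\mathcal{T}_\theta\beta)(x)=\int\beta(y)\exp\Bigl(-\ii\sum_k(x^k)^TH(\theta)y^k\Bigr)dy.
\end{align*}
If $\hat\Gamma(\theta)\ne0$, then $\delta\theta\in-Kt+[-1,1]^{7m}$. Apply Lemma~\ref{lem:bil}(ii) to $\delta\theta$. It shows that the principal submatrix $H'$ of $H(\theta)$ on the support of $t$ has all singular values at least $(K-1-C_0)/\delta\ge2\pi/\delta$.

To bound $\mathcal{T}_\theta$ as an operator on $L^2([0,1]^{36m})$, fix the coordinates of every $x^k$ and $y^k$ outside the support of $t$. There remain $d\ge9m$ free coordinates on each side, say $x'$ and $y'$. Up to factors of modulus $1$ that depend on $x'$ alone or on $y'$ alone, the kernel is $\exp(-\ii x'^T(I_{36}\otimes H')y')$. By Plancherel's theorem and a change of variables, this kernel has operator norm at most
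\begin{align*}
(2\pi)^{d/2}|\det(I_{36}\otimes H')|^{-1/2}\le\delta^{d/2}.
\end{align*}
The fixed coordinates range over cubes of volume $1$, so integrating over them gives $\|\mathcal{T}_\theta\beta\|_2^2\le\delta^{9m}$. Plancherel's theorem in $v$ now yields $\|\Psi\|_2^2\le\delta^{9m}\|\Gamma\|_2^2\le\delta^{2m}$. Since $\|\alpha\|_2\le(2C_2)^{7m/2}$, the Cauchy--Schwarz inequality proves the lemma.
\end{proof}

\begin{proposition}\label{pro:two}
Suppose that a deterministic, measurable protocol exchanges at most $B$ bits, after which Bob outputs $\hat\rho_1,\ldots,\hat\rho_m\in\R$. If $\max_j|\hat\rho_j-\rho_j|\le1/(4K)$ with probability at least $1/2$, then $B\ge mL-O(m)$.
\end{proposition}

\begin{proof}
Consider the nonnegative random variable
\begin{align*}
Z=\mathbf{1}\{\|v\|_\infty\le C_2\}\prod_{j=1}^m\cos^2\frac{K(\rho_j-\hat\rho_j)}{2}.
\end{align*}
With probability at least $1/3$, the protocol succeeds and $\rho$ is typical. Since $\cos^2(1/8)\ge e^{-1/16}$, we get $\E Z\ge\frac13e^{-m/16}$.

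On the other hand, $\cos^2(u/2)=\frac12+\frac14e^{\ii u}+\frac14e^{-\ii u}$. Thus the product is the average of $e^{\ii K\sum_jt_j(\rho_j-\hat\rho_j)}$ over independent $t_j$ that equal $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$. The vectors $t$ with fewer than $m/4$ nonzero entries have total probability at most $e^{-m/8}$. For any other $t$, split the expectation according to the at most $2^B$ transcripts. The indicator of a transcript is a function of $(x,v)$ times a function of $y$, and given the transcript, $\hat\rho$ depends only on $y$. Lemma~\ref{lem:four} therefore applies to each part, and
\begin{align*}
\tfrac13e^{-m/16}\le\E Z\le e^{-m/8}+2^B(2C_2)^{7m/2}2^{-mL}.
\end{align*}
For large $m$, this gives the claim.
\end{proof}

\begin{remark}\label{rem:hhl}
The idea of handing one party a slightly perturbed value of a bilinear form, and of bounding correlations by Fourier analysis, is due to Hatami, Hosseini, and Lovett \cite{Hatami22}, who treat the sign of a single inner product. Passing from characters to simultaneous prediction is also a known device \cite{Viola08}. The new point here is that $m$ instances are carried by a constant number of products of scalar functions, so that they fit through a constant number of links. By contrast, the quadratic bounds for the rank and determinant of a sum of two $k\times k$ matrices (see \cite{Sherstov24}) embed naturally in a network with about $k$ links between the parties, where they give only about $k$ rounds.\qed
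\end{remark}

\section{Embedding the Two-Party Problem in a Spectrum}\label{sec:embed}

In this section, we turn the inputs of Alice and Bob into a matrix whose eigenvalues reveal $\rho_1,\ldots,\rho_m$, and we deduce the lower bound in \eqref{eq:main}.

We first realize a sum of products of polynomials by a digraph, in the spirit of \cite{Valiant79}. It is essential that $r^2$ bits of coefficients take only $O(r)$ nodes.

\begin{lemma}\label{lem:gad}
Let $a_0,\ldots,a_{36}$ and $b_0,\ldots,b_{36}$ be polynomials of degree at most $r$ with integer coefficients in $[0,2^r]$, and let $\eta\in\{1,1/(r+1)\}$. There is a matrix $A$ of order $74(4r+3)+1$, with entries in $\{0,\eta,1\}$ and zero diagonal, whose nonzero eigenvalues are the nonzero roots of
\begin{align}
\sum_{k=0}^{36}a_k(z)b_k(z)-\eta^{-2}z^{4r+5}.\label{eq:gad}
\end{align}
Its indices fall into two fixed groups, whose rows depend only on the $a_k$ and only on the $b_k$, respectively. Exactly $148$ nonzero entries, in fixed positions, join the two groups. If $\eta=1/(r+1)$, then all row sums are at most $37$.
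\end{lemma}

\begin{proof}
We describe $A$ as a weighted digraph, in which arcs have weight $1$ unless stated otherwise. The {\em block} of a polynomial $a$ consists of a path $u_0\to u_1\to\cdots\to u_{2r}$ and of layers $P_0,\ldots,P_r$ of two nodes each, with all four arcs from $P_l$ to $P_{l-1}$ for $l\ge1$. Whenever $2^l$ occurs in the binary expansion of the coefficient of $z^j$, add an arc of weight $\eta$ from $u_{2r-j-l}$ to the first node of $P_l$. This arc lies on $2^l$ paths from $u_0$ to $P_0$, each with $2r+2-j$ nodes. Hence, summing the weight times $z^{-(\text{number of nodes})}$ over all paths from $u_0$ to $P_0$ gives $\eta z^{-2r-2}a(z)$.

Take the blocks of all $74$ polynomials and one more node $o$, which joins the group of the $a_k$. For each $k$, add arcs from $o$ to $u_0$ of $a_k$, from both nodes of $P_0$ of $a_k$ to $u_0$ of $b_k$, and from both nodes of $P_0$ of $b_k$ to $o$. Every cycle passes through $o$, so no two cycles are disjoint. Expanding the determinant over disjoint cycles gives
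\begin{align*}
\det(I-A/z)=1-\eta^2z^{-4r-5}\sum_ka_k(z)b_k(z).
\end{align*}
Finally, if $\eta=1/(r+1)$, then the row of $o$ sums to $37$ and every other row sums to at most $2$.
\end{proof}

Now let $N$ be large, and put $n=\lfloor N/2000\rfloor$, $L=\lfloor n/2\rfloor$, and $r=5n$. The matrix $A$ then has order at most $N-2$. We identify the variables $z$ and $\zeta$ by
\begin{align*}
z=-\tfrac12+h\zeta,\qquad h=\frac1{8\ell}.
\end{align*}
All discs $|\zeta-\zeta_j|\le1/2$ are thereby mapped into $\Delta=\{z:|z+1/2|\le1/4\}$.

\begin{lemma}\label{lem:emb}
There is an absolute constant $c_1\in(0,1/12)$ such that, if $m\le c_1n$, then Alice and Bob can form polynomials for Lemma~\ref{lem:gad}, without communication, with the following property. Suppose that $\rho$ is typical, fix $j$, and write $\zeta=\zeta_j+s/p$. For either value of $\eta$, the eigenvalues of $A$ with $|s|\le2$ are the zeros of a holomorphic function of the form
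\begin{align}
2+\rho_j/\Lambda-s^6+O(p^{-2}),\qquad|s|\le2.\label{eq:loc}
\end{align}
\end{lemma}

\begin{proof}
Let $e\in\R^{7m}$ have leading coordinates $1$ and all others $0$. Define
\begin{align*}
\Phi=R_\rho+2\Lambda R_e-\Lambda p^6,\qquad F_*=-R_v+\delta(2\Lambda R_e-\Lambda p^6).
\end{align*}
Alice knows $F_*$, and \eqref{eq:v} gives
\begin{align}
F_*+\sum_{k=1}^{36}F_{x^k}F_{y^k}=\delta\Phi.\label{eq:canc}
\end{align}

We first clear denominators. Let $Q$ be the product of $(h(\zeta-\zeta'))^3$ over all $2m$ poles $\zeta'$. As a polynomial in $z$, it is real and monic, with all roots in the unit disc. Assume that $\|v\|_\infty\le C_2$; otherwise $\rho$ is not typical, and Alice uses zero polynomials. Then $QF_{x^k}$, $QF_{y^k}$, and $Q^2F_*$ are real polynomials in $z$ of degree at most $12m$, with coefficients of modulus at most $2^{O(m)}$. Let $\sigma=L+C_3m$, where $C_3$ is an integer constant chosen below. Rounding every coefficient to a nearest integer, set
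\begin{align*}
a_0'\approx2^\sigma Q^2F_*,\qquad b_0'=2^\sigma,\qquad a_k'\approx2^\sigma QF_{x^k},\qquad b_k'\approx2^\sigma QF_{y^k}\quad(1\le k\le36).
\end{align*}
If $c_1$ is small in terms of $C_3$, these polynomials have degree at most $n$ and coefficients of modulus at most $2^n$.

We next remove the signs by setting
\begin{align*}
a_k=z^na_k'+(1+2z)^{3n},\qquad b_k=z^nb_k'+(1+2z)^{3n}\qquad(0\le k\le36).
\end{align*}
The coefficients of $z^n,\ldots,z^{2n}$ in $(1+2z)^{3n}$ are at least $2^n$. Thus all coefficients of $a_k$ and $b_k$ lie in $[0,27^n+2^n]\subset[0,2^r]$, and Lemma~\ref{lem:gad} applies. On $\Delta$ we have $|z^{-n}(1+2z)^{3n}|\le1$ and $\eta^{-2}|z|^{4r+5-2n}=O(1)$. By \eqref{eq:canc}, the polynomial \eqref{eq:gad} divided by $z^{2n}$ therefore equals
\begin{align}
2^{2\sigma}\delta\,Q^2\Phi+O(2^{\sigma+O(m)})\quad\text{on }\Delta,\label{eq:onD}
\end{align}
with implied constants independent of $C_3$.

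Finally, we localize. Write $Q^2=(hs/p)^6Q_j^2$, where $Q_j$ collects the factors from the other $2m-1$ poles. For $|s|\le2$, the $k$th nearest of these poles is at distance $\Omega(\sqrt k)$ from $\zeta$. Since $h=1/(8\sqrt m)$, Stirling's formula gives $|Q_j|\ge2^{-O(m)}$. Divide \eqref{eq:onD} by the nonvanishing holomorphic function $2^{2\sigma}\delta\Lambda h^6Q_j^2$. The result is
\begin{align*}
\frac{s^6\Phi}{\Lambda p^6}+O(2^{L-\sigma+O(m)}).
\end{align*}
The error term is $O(2^{-m})$ if $C_3$ is large. By \eqref{eq:typ} and $R_e=(p/s)^6+O(1)$, we have $\Phi=(\rho_j+2\Lambda)(p/s)^6-\Lambda p^6+O(p^5|s|^{-3})$. This gives \eqref{eq:loc}.
\end{proof}

Combining Proposition~\ref{pro:two} with Lemmas~\ref{lem:gad} and~\ref{lem:emb}, we obtain the lower bound:

\begin{theorem}\label{thm:low}
There are absolute constants $\eps_0>0$ and $N_0$ such that, for each $N\ge N_0$, some $N$-node graph $\G_N$ of diameter at most $3$ has the following property. For $0<\eps\le\eps_0$, every randomized algorithm on $\G_N$ that produces $\eps$-estimates at all nodes with probability at least $2/3$ needs
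\begin{align*}
\Omega\Bigl(\frac{N}{\log N}\min\Bigl\{\frac{1}{\eps^2\log^6(1/\eps)},\,N\Bigr\}\Bigr)
\end{align*}
rounds in the worst case. This holds even if the nodes know $\G_N$ and share their random bits, and even if $W$ is restricted to either of the following classes:

(a) row-stochastic matrices satisfying Assumptions~\ref{asm:supp} and~\ref{asm:size} with $M\le N$;

(b) adjacency matrices of unweighted digraphs satisfying Assumption~\ref{asm:supp}.
\end{theorem}

\begin{proof}
Add spare nodes to the two groups of Lemma~\ref{lem:gad}, at least one to each, so that there are $N$ nodes in all. Let $\G_N$ consist of a clique on each group and the $148$ edges between the groups.

For class (b), take $\eta=1$ and let $W$ be $A$ padded with zeros. For class (a), take $\eta=1/(r+1)$ and start from $A/37$. Assign the missing mass of each row to a spare node of the same group, and give each spare node a loop of weight $1$. Then $M=37(r+1)\le N$. In both cases $W$ is block triangular, and its spectrum is that of $A$ or $A/37$, together with copies of $0$ or $1$. After rescaling, an $\eps$-estimate thus locates the eigenvalues of $A$ to within $37\eps$, and the extra eigenvalues lie outside $\Delta$.

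Let $m$ be the largest perfect square with $m\le c_1n$ and $296\,\eps\sqrt m\,p^3\le1$. Then
\begin{align*}
m=\Omega\bigl(\min\{\eps^{-2}/\log^6(1/\eps),\,N\}\bigr),
\end{align*}
and $m$ is as large as we need if $\eps_0$ is small and $N_0$ is large. The second condition on $m$ says that an error of $37\eps$ in $z$ is an error of at most $p^{-2}$ in $s$.

Given an algorithm with $T$ rounds, Alice and Bob form $W$ using Lemma~\ref{lem:emb} and simulate one clique each. They exchange $O(T\log N)$ bits. Suppose that $\rho$ is typical and that Bob obtains an $\eps$-estimate. For each $j$, Rouch\'e's theorem shows that \eqref{eq:loc} has a zero with $|s|<3/2$. Hence Bob's list contains a point with coordinate $|\hat s|\le7/4$. Any such point is within $p^{-2}$ of a zero of \eqref{eq:loc}, so that
\begin{align*}
\hat\rho_j:=\Lambda(\operatorname{Re}\hat s^6-2)=\rho_j+O(1/p).
\end{align*}
For large $m$, the error is below $1/(4K)$.

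This protocol succeeds with probability at least $2/3-O(1/m)\ge1/2$, and by averaging it still does so for some fixed value of the random bits. It is measurable, because it depends on the inputs only through the rounded polynomials. Proposition~\ref{pro:two} now gives $T\log N=\Omega(mL)=\Omega(mN)$.
\end{proof}

\begin{remark}\label{rem:lap}
Replacing $W$ by $I-W$ in class (a) gives the same bound for Laplacian matrices of weighted digraphs. Simulation across a small cut is the standard route to CONGEST lower bounds; see, e.g., \cite{DasSarma12}.\qed
\end{remark}

\section{Computing Determinants Exactly}\label{sec:det}

In this section, we develop a deterministic algorithm that computes $\det A$ on any connected graph $\G$. Here $A$ is any integer matrix that satisfies Assumption~\ref{asm:supp} and has entries of modulus $N^{O(1)}$. The notation of Sections~\ref{sec:hard} and~\ref{sec:embed} is no longer in use.

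For $S\subset\V$, let $c(S)$ be the number of edges of $\G$ leaving $S$. We show that the rows in $S$ can be summarized in $O(|S|)$ words per leaving edge. We then build a hierarchy of sets whose summaries can be shipped at that rate. We freely use the fact that, in a connected graph with $s$ nodes, $k$ words can be collected or broadcast over a breadth-first tree in $O(s+k)$ rounds \cite{Peleg00}.

\subsection{Summarizing a Set of Rows}

Let $I(S)$ be the set of nodes of $S$ that have no neighbor outside $S$. Expand the exterior product of the rows of $A$ indexed by $S$, taken in increasing order, in the standard basis $\{e_C:C\subset\V,\ |C|=|S|\}$. Let $\tau_S$ be the sum of the terms with $C\supset I(S)$. We call $(S,\tau_S)$ the {\em summary} of $S$. Note that $\tau_{\V}=(\det A)e_{\V}$.

\begin{lemma}\label{lem:sum}
(i) If $S$ is the disjoint union of $S_1,\ldots,S_k$, then its summary is determined by $I(S)$ and the summaries of the $S_i$.

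(ii) If $\emptyset\ne S\ne\V$, then its summary can be encoded in $O(|S|\,c(S))$ words.
\end{lemma}

\begin{proof}
(i) We have $I(S_i)\subset I(S)$, and the columns in $I(S_i)$ vanish outside the rows in $S_i$. Hence, up to a known sign, $\tau_S$ consists of the terms of $\tau_{S_1}\wedge\cdots\wedge\tau_{S_k}$ that contain $I(S)$.

(ii) Let $s=|S|$, $I=I(S)$, and $q=s-|I|$. The rows in $S$ are supported on $I\cup\Gamma$, where $\Gamma$ consists of the at most $2c(S)$ endpoints of the edges leaving $S$. Unimodular row operations make $q$ of these rows, say $r_1,\ldots,r_q$, vanish on $I$. Thus $\tau_S=t\,e_I\wedge r_1\wedge\cdots\wedge r_q$ for an integer $t$.

We may assume that $\tau_S\ne0$. Then the $r_i$ generate a lattice of rank $q$ in $\mathbb{Z}^\Gamma$, of covolume $D\ge1$, and Hadamard's inequality gives $|t|D\le N^{O(s)}$. By Minkowski's second theorem, this lattice contains independent vectors $r_1',\ldots,r_q'$ with $\prod_i\|r_i'\|_2\le q^{q/2}D\le N^{O(s)}$. Their exterior product is $t'r_1\wedge\cdots\wedge r_q$ for an integer $t'$ with $0<|t'|\le q^{q/2}$. It therefore suffices to record $S$, $I$, $\Gamma$, $t$, $t'$, and the $r_i'$. With a self-delimiting code, the vectors take
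\begin{align*}
O\Bigl(|\Gamma|\sum_i(1+\log\|r_i'\|_2)\Bigr)=O(c(S)\,s\log N)
\end{align*}
bits, and the other data take no more.
\end{proof}

\subsection{Splitting the Graph into Clusters}

Recall the standard inequalities
\begin{align}
c(X\cap Y)+c(X\cup Y)\le c(X)+c(Y),\qquad c(X\setminus Y)+c(Y\setminus X)\le c(X)+c(Y).\label{eq:sub}
\end{align}

\begin{definition}\label{def:clu}
A {\em cluster} is a pair $(X,u)$ with $u\in X\subset\V$ such that $c(X')>c(X)$ whenever $u\in X'\subsetneq X$. The node $u$ is its {\em leader}.
\end{definition}

A cluster induces a connected subgraph, since the component of its leader has no more leaving edges than the cluster. Also, $(\V,1)$ is a cluster. For $u\in Q\subset\V$, let $X_Q(u)$ be the smallest minimizer of $c(X)$ subject to $u\in X\subset Q$. It is unique by \eqref{eq:sub}, and $(X_Q(u),u)$ is a cluster.

\begin{lemma}\label{lem:unc}
(i) If $(Y,u')$ is a cluster with $Y\subset Q$ and $u'\in X_Q(u)$, then $Y\subset X_Q(u)$.

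(ii) The maximal sets among the $X_Q(u)$, $u\in Q$, partition $Q$.
\end{lemma}

\begin{proof}
(i) Let $X=X_Q(u)$. Since $c(X\cup Y)\ge c(X)$, \eqref{eq:sub} gives $c(X\cap Y)\le c(Y)$. As $u'\in X\cap Y$, this forces $X\cap Y=Y$.

(ii) If one of $X_Q(u)$ and $X_Q(u')$ contains the leader of the other, they are nested by (i). Otherwise they are disjoint, or else Definition~\ref{def:clu} would contradict the second inequality in \eqref{eq:sub}.
\end{proof}

Fix a cluster $(S,v)$ with $s=|S|\ge2$. Let $J$ be the subgraph it induces, and let $S^-=S\setminus\{v\}$. For $u\in S^-$, let $\kappa(u)$ be the edge connectivity between $u$ and $v$ in $J$, and let $\mu_S(u)=c(X_{S^-}(u))$. For $X\subset S^-$, the inequality $c(S\setminus X)\ge c(S)$ says that at least half of the edges leaving $X$ belong to $J$. Therefore,
\begin{align}
\mu_S(u)\le2\kappa(u).\label{eq:mu}
\end{align}
Let $\mathcal{F}$ be the family of clusters $(X,u)$ with $X\subset S^-$ and $c(X)\le6\kappa(u)$.

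The {\em class} of $S$ is $j=\lceil\log_2s\rceil$, and a subset of $S$ is {\em large} if it has more than $2^{j-1}$ nodes. We split $(S,v)$ as follows. Among the clusters $(Y,y)$ with $Y\subset S^-$ large and $c(Y)\le2\mu_S(y)$, choose one with $Y$ minimal under inclusion. If there is none, let $Y=\emptyset$. Put $Q=S^-\setminus Y$. The {\em children} of $(S,v)$ are $(Y,y)$, if it exists, and one cluster $(X_Q(u),u)$ for each maximal set in Lemma~\ref{lem:unc}(ii). They partition $S^-$.

\begin{lemma}\label{lem:split}
(i) The children belong to $\mathcal{F}$, and they can be found from $\mathcal{F}$ and the values of $c$ on it.

(ii) Under repeated splitting, a chain of descendants of the same class has at most $\log_2N+2$ members.
\end{lemma}

\begin{proof}
(i) By \eqref{eq:mu}, $\mathcal{F}$ contains all $(X_{S^-}(u),u)$ and all candidates for $(Y,y)$. Suppose that $Y\ne\emptyset$, and let $u\in Q$ and $X=X_{S^-}(u)$. If $y\notin X$, then $c(Y\setminus X)\ge c(Y)$, so \eqref{eq:sub} gives $c(X\setminus Y)\le c(X)$. If $y\in X$, then $c(Y)\le2\mu_S(y)\le2c(X)$, so $c(X\setminus Y)\le3c(X)$. In both cases, $c(X_Q(u))\le3\mu_S(u)\le6\kappa(u)$. Thus $X_{S^-}(u)$ and $X_Q(u)$ are found by minimizing $c$ over the members of $\mathcal{F}$ with leader $u$ that lie in $S^-$ and in $Q$, respectively.

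(ii) Only $Y$ can be a large child. Indeed, $Q$ is not large if $Y\ne\emptyset$, and a large $X_{S^-}(u)$ is a candidate for $Y$. Let $S_0\supset\cdots\supset S_k$ be a chain within one class, and let $u$ be the leader of $S_k$. For $1\le i<k$, the set $X_{S_i^-}(u)$ contains $S_k$ by Lemma~\ref{lem:unc}(i), so it is a large proper subset of $S_i$. By the minimality of $S_i$, it was not a candidate when $S_{i-1}$ was split. That is, $\mu_{S_i}(u)>2\mu_{S_{i-1}}(u)$. All these numbers lie between $1$ and the degree of $u$, so $2^{k-1}\le N$.
\end{proof}

\subsection{Carrying Out a Split}

We now show that $v$ can learn $\mathcal{F}$ in $O(s\log s)$ rounds, using only the edges of $J$. We begin with a routing lemma. For a spanning subgraph $H$ of $J$, write $c_H$ for its cut function and $\kappa_H(u)$ for the edge connectivity between $u$ and $v$ in $H$.

\begin{lemma}\label{lem:route}
Suppose that $H$ is connected and that each $u\in S^-$ holds $n_u$ words, where $\sum_un_u/\kappa_H(u)\le\gamma s$ for an integer constant $\gamma$. From $H$ and the $n_u$ one can compute instructions, of $O(1)$ words for each node and each edge of $H$, that bring all the words to $v$ in $O(s)$ rounds.
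\end{lemma}

\begin{proof}
A set $X\subset S^-$ holds at most $\gamma s\,c_H(X)$ words, because $\kappa_H(u)\le c_H(X)$ for $u\in X$. Root a spanning tree of $H$ at $v$. Let the {\em quota} of $u$ be the number of words in its subtree, reduced modulo $s$. A node of height $a$ sends one word to its parent in each of the rounds $a+1,a+2,\ldots$ until its quota is met. By induction on the height it never runs out of words, since its quota is at most $n_u$ plus the quotas of its children.

After $2s$ rounds, every node of $S^-$ holds a whole number of bundles of $s$ words. Each edge has carried fewer than $s$ words, so $X$ holds at most $(\gamma+1)c_H(X)$ bundles. By the max-flow min-cut theorem, an integral acyclic flow carries the bundles to $v$ with at most $\gamma+1$ bundles on each edge. Each node assigns its own and its incoming bundles to outgoing units of flow, and forwards them word by word. The resulting paths have fewer than $s$ edges, so $2(\gamma+1)s$ more rounds suffice.
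\end{proof}

We tag each word with its origin and position. By running a collection backward, $v$ can send a reply to each word it has received.

Next, we order the edges by their importance for connectivity. This is a variant of the forest decomposition of Nagamochi and Ibaraki \cite{Nagamochi92}.

\begin{lemma}\label{lem:rank}
In $O(s\log s)$ rounds, each edge of $J$ can be placed on the list of one of its endpoints, its {\em owner}, so that the following holds, where the {\em rank} of an edge is its position on that list. For every integer $t\ge1$, the endpoints of an edge of rank greater than $2t$ are joined by $t$ edge-disjoint paths of edges of rank at most $t$.
\end{lemma}

\begin{proof}
Stage $i=1,2,\ldots$ is applied separately to each component of the remaining graph, and begins with minimum degree at least $i$. The component builds a breadth-first tree, and each nonroot node moves the edge to its parent onto its list. Then, as long as some node has at most $i$ remaining edges, it moves them onto its list and leaves. Conflicts are settled by labels.

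A tree edge of stage $i$ has rank at most $i$, and any edge removed in stage $i$ has rank at most $2i$. An edge of rank greater than $2t$ thus survives $t$ stages, and the trees of these stages supply the paths.

A component in stage $i$ has diameter at most $3s/i$, so flooding the least label builds its tree in $O(s/i)$ rounds. Every $O(s/i)$ rounds, the root uses this tree to check whether nodes are still leaving, and if not, it announces the starting time of the next stage. A stage thus lasts $O(s/i)$ rounds, plus $O(1)$ for each node that leaves. Along any nested sequence of components, these times add up to $O(s\log s)$.
\end{proof}

Set $\kappa(v)=\infty$. For an integer $k\ge1$, let $H_k$ be the spanning subgraph of $J$ formed by the first $14\min\{k,\kappa(u)\}$ edges on the list of each node $u$, or by the whole list if it is shorter.

\begin{lemma}\label{lem:cert}
Let $c'(X)=c_{H_k}(X)+\sum_{w\in X}d_w$ for some numbers $d_w\ge0$. Suppose that $u\in X\subset S^-$, that $c'(X)<7\min\{k,\kappa(u)\}$, and that $c'(X')>c'(X)$ whenever $u\in X'\subsetneq X$. Then every edge of $J$ leaving $X$ belongs to $H_k$.
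\end{lemma}

\begin{proof}
Suppose not. Among the missing edges that leave $X$, choose one whose owner $w$ minimizes $t=\min\{k,\kappa(w)\}$. All missing edges that leave $X$ then have rank greater than $14t$. By Lemma~\ref{lem:rank}, there are $7t$ edge-disjoint paths from $w$ to the other endpoint, consisting of edges of rank at most $7t$. Each of them crosses the boundary of $X$, and it does so along an edge of $H_k$. Hence $c'(X)\ge7t$, which forces $t=\kappa(w)<\kappa(u)$.

Choose $U\subset S^-$ with $w\in U$ and $c_J(U)=t$. Then $u\notin U$. At most $t$ of the paths leave $U$, so at least $6t$ edges of $H_k$ join $X\cap U$ to $U\setminus X$. Consequently $c'(X\setminus U)\le c'(X)-6t+t<c'(X)$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:learn}
In $O(s\log s)$ rounds within $J$, the cluster $(S,v)$ can be split, and instructions can be installed with which the leaders of its children send their summaries to $v$ in $O(s)$ rounds.
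\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:cert}, with all $d_w=0$, to the smallest minimum cut separating $u$ from $v$ in $H_k$. If this cut had fewer than $\min\{2k,\kappa(u)\}$ edges, it would have the same size in $J$, which is impossible. Therefore,
\begin{align}
\min\{2k,\kappa_{H_k}(u)\}=\min\{2k,\kappa(u)\}.\label{eq:dbl}
\end{align}

The leader collects $H_1$ over a breadth-first tree. Suppose that it has collected $H_k$. By \eqref{eq:dbl}, it knows the numbers $n_u=14\min\{2k,\kappa(u)\}$, and these satisfy $n_u\le14\kappa_{H_k}(u)$. It computes the instructions of Lemma~\ref{lem:route} for $H_k$. It broadcasts the $n_u$ and the instructions for the nodes. It returns the instruction for each edge as the reply to the word that reported that edge, and the owner informs the other endpoint. The nodes then send $H_{2k}$, padding short lists with dummy words. Each doubling takes $O(s)$ rounds, so after $O(s\log s)$ rounds $v$ knows $H=H_k$ for some $k\ge s$. For this graph, $\kappa_H=\kappa$.

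Now $v$ collects the number $d_w$ of edges from each $w\in S$ to $\V\setminus S$. The resulting function $c'$ satisfies $c'\le c$. Define $\mathcal{F}'$ like $\mathcal{F}$, with $c'$ in place of $c$ throughout. If $(X,u)\in\mathcal{F}'$, then $c'(X)=c(X)$ by Lemma~\ref{lem:cert}, and $c'\le c$ implies $(X,u)\in\mathcal{F}$. Conversely, let $(X,u)\in\mathcal{F}$, and let $X'$ be a smallest minimizer of $c'$ subject to $u\in X'\subset X$. Then $(X',u)\in\mathcal{F}'$, so $c(X')=c'(X')\le c(X)$, and hence $X'=X$.

Thus $v$ knows $\mathcal{F}$ and the values of $c$ on it. By Lemma~\ref{lem:split}(i), it can compute the children, and it broadcasts them. By Lemma~\ref{lem:sum}(ii), the summary of a child $(X,u)$ can be padded to a fixed length $n_u=O(|X|\kappa(u))$. Since $\sum_un_u/\kappa_H(u)=O(s)$, Lemma~\ref{lem:route} applies, and $v$ installs its instructions as before.
\end{proof}

Assign to {\em slot} $(j,i)$ the clusters of class $j\ge1$ that have exactly $i$ proper ancestors of class $j$. Order the slots by decreasing $j$ and then by increasing $i$. Children come after their parents, and the clusters in one slot are disjoint. This leads to the following algorithm:

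\begin{algorithm}[Exact determinant]\label{alg:det}\
\begin{enumerate}\itemsep0pt
\item Starting from $(\V,1)$, the nodes go through the slots in order. They split all clusters of slot $(j,i)$ in parallel, in a window of $O(j2^j)$ rounds.
\item The nodes go through the slots in reverse order. In a window of $O(2^j)$ rounds, each leader in slot $(j,i)$ receives the summaries of its children and combines them with its own row, by Lemma~\ref{lem:sum}(i).
\item Node $1$ reads $\det A$ from $\tau_{\V}$ and broadcasts it.\hfill$\blacksquare$
\end{enumerate}
\end{algorithm}

\begin{proposition}\label{pro:det}
After $O(N\log^2N)$ rounds of deterministic preprocessing, the nodes can compute, in $O(N\log N)$ rounds per matrix, the exact determinant of any integer matrix that satisfies Assumption~\ref{asm:supp} and has entries bounded by a fixed power of $N$.
\end{proposition}

\begin{proof}
The windows suffice by Lemma~\ref{lem:learn}, and each leader knows $I(S)$ from the numbers $d_w$. By Lemma~\ref{lem:split}(ii), each class $j\le\lceil\log_2N\rceil$ has $O(\log N)$ slots. Hence Step~1, which does not involve the matrix, takes $O(N\log^2N)$ rounds, and Step~2 takes $O(N\log N)$. The determinant has $O(N)$ words, so Step~3 takes $O(N)$ rounds.
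\end{proof}

\begin{remark}\label{rem:det}
Elimination along a hierarchy goes back to nested dissection \cite{Lipton79}, and routing along a hierarchy of cuts to R\"acke \cite{Racke02}. Lemma~\ref{lem:unc} is the uncrossing argument familiar from Gomory--Hu trees \cite{Gomory61}. Lemma~\ref{lem:sum}(ii) rests on the classical description of a rational subspace of bounded height by short lattice vectors \cite{Schmidt67}.\qed
\end{remark}

\section{Recovering the Spectrum from Determinants}\label{sec:rec}

In this section, we show that the values of $|\det(zI-W)|$ at $O(\eps^{-2}\log^5N)$ points, chosen in advance with a little randomness, determine an $\eps$-estimate with high probability. Louis and Vempala \cite{Louis16} and Pan \cite{Pan23} have also found eigenvalues through determinant evaluations, but their bounds charge at least one evaluation for each eigenvalue sought. We need far fewer, even when the eigenvalues do not form isolated groups.

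Assume that $N$ is large and that $N^{-1/2}\le\eps\le1$. Let $K=\lceil C\log^2N\rceil$ for a large constant $C$, and let $h=\eps/(12K)$. Tile the plane by closed squares of side $h$, and keep those contained in the disc $|z|\le2$. They have $O(h^{-2})$ sides in all, which is at most $N^2$. Let $p=\lceil4\log_2N\rceil$, $q=2p+1$, and $\omega=e^{2\pi\ii/q}$, and fix a radius $r\in[h,2h]$. The {\em sample points} of a side with midpoint $z_0$ are $z_0+r\omega^j$ for $1\le j\le q$.

Call a point {\em admissible} if it lies in the closed unit disc, at distance at least $N^{-5}$ from all sample points. For a multiset $\mu$ of admissible points, write $\mu(X)$ for the number of its points in $X$, and let
\begin{align*}
U_\mu(z)=\sum_{w\in\mu}\ln|z-w|.
\end{align*}
Call two multisets $\mu$ and $\nu$ of $N$ admissible points {\em consistent} if $|U_\mu-U_\nu|\le N^{-3}$ at all sample points. The next lemma is a discrete argument principle, whose error comes only from points near the contour:

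\begin{lemma}\label{lem:count}
Let $\mu$ and $\nu$ be consistent, let $B$ be a union of the squares, and let $\Sigma$ be the set of points at distance less than $4h$ from $\partial B$. Then, for an absolute constant $C_4$,
\begin{align*}
|\mu(B)-\nu(B)|\le\tfrac12+C_4\bigl(\mu(\Sigma)+\nu(\Sigma)\bigr)\ln N.
\end{align*}
\end{lemma}

\begin{proof}
Consider a side from $a$ to $b$ with midpoint $z_0$, and let $\phi(w)=\frac1{2\pi}\operatorname{Im}\int_a^b\frac{dz}{z-w}$. For $|w-z_0|>r$,
\begin{align*}
\phi(w)=-\operatorname{Re}\sum_{k\ge1}\frac{\gamma_k}{k}\Bigl(\frac r{w-z_0}\Bigr)^k,\qquad\gamma_k=\frac{(b-z_0)^k-(a-z_0)^k}{2\pi\ii\,r^k},
\end{align*}
and $|\gamma_k|\le2^{-k}/\pi$. Define the real numbers $t_j=\frac2q\operatorname{Re}\sum_{k=1}^p\gamma_k\omega^{-jk}$. They satisfy $\sum_j|t_j|\le1$, $\sum_jt_j=0$, and $\sum_jt_j\omega^{jk}=\gamma_k$ for $1\le k\le p$. Hence the expansion of
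\begin{align*}
\psi(w)=\sum_{j=1}^qt_j\ln|w-z_0-r\omega^j|
\end{align*}
agrees with that of $\phi$ through order $p$. It follows that $|\psi(w)-\phi(w)|\le2^{1-p}\le2N^{-4}$ when $|w-z_0|\ge4h$. In addition, $|\phi|\le1/2$ off the side, and $|\psi|=O(\ln N)$ near every admissible point.

Let $\psi_B$ be the sum of the functions $\psi$ over the positively oriented sides of $\partial B$. By Cauchy's formula, the corresponding sum of the functions $\phi$ equals $\mathbf{1}_B$ off $\partial B$. Only $O(1)$ of these sides have their midpoint at distance less than $4h$ from a given $w$, and none does unless $w\in\Sigma$. Thus, for admissible $w$,
\begin{align*}
|\psi_B(w)-\mathbf{1}_B(w)|\le2N^{-2}+C_4\mathbf{1}_\Sigma(w)\ln N,
\end{align*}
where points of $\partial B$ are covered by the continuity of $\psi_B$. By consistency, the sums of $\psi_B$ over $\mu$ and over $\nu$ differ by at most $N^2\cdot N^{-3}$. The lemma follows because $5/N\le1/2$.
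\end{proof}

The error in Lemma~\ref{lem:count} may be large. However, if $\mu$ and $\nu$ cannot be matched, then on a suitable contour their discrepancy is larger still:

\begin{lemma}\label{lem:match}
If $\mu$ and $\nu$ are consistent, then their points can be paired so that each pair is at distance at most $\eps$.
\end{lemma}

\begin{proof}
Suppose not. By Hall's theorem, some set $X$ of points of $\mu$ satisfies $\mu(X)\ge\nu(X_\eps)+1$, where $X_t$ denotes the closed $t$-neighborhood of $X$. For $0\le t\le\eps$, let
\begin{align*}
\alpha(t)=\tfrac12+\mu(X_t\setminus X),\qquad\beta(t)=\tfrac12+\nu(X_\eps\setminus X_t).
\end{align*}
The function $\alpha$ is nondecreasing, $\beta$ is nonincreasing, and both take values in $[\frac12,N+\frac12]$. Divide $[0,\eps]$ into $K$ intervals of length $12h$. On one of them, say $[t,t']$,
\begin{align*}
\ln\frac{\alpha(t')}{\alpha(t)}+\ln\frac{\beta(t)}{\beta(t')}\le\xi:=\frac{2\ln(2N+1)}K\le1.
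\end{align*}
Put $D=\alpha(t)+\beta(t')\ge1$. Then $\mu$ and $\nu$ together have at most $(e^\xi-1)D\le2\xi D$ points in $X_{t'}\setminus X_t$.

Let $B$ be the union of the squares of the tiling that meet $X_{t+5h}$. Then $X_{t+5h}\subset B\subset X_{t+7h}$, so all these squares were kept, and $\Sigma\subset X_{t'}\setminus X_t$. Moreover,
\begin{align*}
\mu(B)-\nu(B)\ge\mu(X_t)-\nu(X_{t'})=\mu(X)-\nu(X_\eps)+D-1\ge D.
\end{align*}
Lemma~\ref{lem:count} gives $D\le\frac12+2C_4\xi D\ln N$. For large $C$ we have $2C_4\xi\ln N<\frac12$, which contradicts $D\ge1$.
\end{proof}

To evaluate at a complex point $z=x+\ii y$, we use the identity
\begin{align}
|\det(zI-W)|^2=\det\begin{bmatrix}xI-W & -yI\\ yI & xI-W\end{bmatrix}.\label{eq:real}
\end{align}
The matrix on the right satisfies Assumption~\ref{asm:supp} on two copies of $\G$ joined node by node. The nodes of $\G$ can simulate this graph with a slowdown by a factor of $2$. If $x$ and $y$ are multiples of $N^{-10}$, then multiplying the matrix by $MN^{10}$ makes it integral.

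\begin{algorithm}[Spectrum]\label{alg:spec}\
\begin{enumerate}\itemsep0pt
\item Node $1$ draws $k$ uniformly from $\{0,\ldots,N^4-1\}$ and broadcasts it. All nodes set $r=h(1+k/N^4)$.
\item For each sample point $z$, the nodes round its real and imaginary parts to multiples of $N^{-10}$ and compute \eqref{eq:real} by Algorithm~\ref{alg:det}, whose first step is run only once. Let $\hat U(z)$ be half the logarithm of the result.
\item Each node outputs a multiset $\nu$ of $N$ admissible points with $|U_\nu-\hat U|\le N^{-3}/2$ at all sample points, if there is one.\hfill$\blacksquare$
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:up}
Let $0<\eps\le1$. On every connected graph $\G$, and for every $W$ satisfying Assumptions~\ref{asm:supp} and~\ref{asm:size}, all nodes can obtain $\eps$-estimates, with probability at least $1-1/N$, in
\begin{align*}
O\bigl(\min\{N\eps^{-2}\log^6N,\;N^2\}\bigr)
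\end{align*}
rounds.
\end{theorem}

\begin{proof}
Broadcasting $W$ takes $O(N^2)$ rounds, which also settles the cases of bounded $N$ and of $\eps<N^{-1/2}$. It remains to analyze Algorithm~\ref{alg:spec}. It has $O(qh^{-2})=O(\eps^{-2}\log^5N)$ sample points, so Proposition~\ref{pro:det} gives the stated number of rounds.

The possible radii are $h/N^4>2N^{-5}$ apart. Hence, for a given eigenvalue and a given side, at most one radius brings a sample point of that side within $N^{-5}$ of that eigenvalue. With probability at least $1-N\cdot N^2/N^4$, the spectrum $\mu$ therefore consists of admissible points.

In that case, rounding a sample point changes $U_\mu$ by $O(N\cdot N^5\cdot N^{-10})$, which is at most $N^{-3}/2$. Thus $\mu$ is a possible output in Step~3, and every possible output is consistent with $\mu$. By Lemma~\ref{lem:match}, every output is an $\eps$-estimate.
\end{proof}

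Theorem~\ref{thm:low}(a) and Theorem~\ref{thm:up} together prove \eqref{eq:main}.

\section{Conclusion}\label{sec:conc}

In this paper, we have shown that estimating the spectrum of a normalized matrix with $O(\log N)$-bit entries on a network takes $\min\{N/\eps^2,N^2\}$ rounds in the worst case, up to logarithmic factors, for all sufficiently small $\eps$. Repeated eigenvalues and poor conditioning thus do not prevent coarse estimates in nearly linear time. For fine estimates, however, even stochastic matrices admit nothing much better than broadcasting the input.

Three questions remain. First, our lower bound uses nonsymmetric matrices and the distance to the true eigenvalues, so it does not address symmetric matrices or backward error. Second, our algorithm is efficient only in communication: we have not bounded its local computation, and it does not keep the rows of $W$ private. Third, we do not know the correct dependence on $\eps$ when only one spectral quantity, such as the spectral radius, is wanted.

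\end{document}
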